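\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\begin{document}

\title{Local Covariance Operators through Integration by Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The local covariance operator of a random function $X$ describes how $X$ is
spread in a small ball around a point $x_0$. Mas (2007) determined the
asymptotic behaviour of each cell of this operator when the ball shrinks. We
give a short proof of his theorem. A diagonal cell takes one integration by
parts, an off-diagonal cell takes two, and what remains is an integral of the
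small ball probability. No joint density is computed and the kernel need not
be smooth. The same identity gives an exact second order term on the diagonal
and a bound in operator norm.
\end{abstract}

\section{Introduction}

\subsection{The general framework}

Many statistical methods for curves are local: to learn something at a curve
$x_0$, one weights the observations according to their distance from $x_0$.
Weighted second moments then appear, for instance in local principal
component analysis or in the local linear regression of Berlinet, Elamine and
Mas (2011). For data in $\mathbb{R}^p$ these moments are evaluated by a Taylor
expansion of the density, as in Str\"ahl, Ziegel and D\"umbgen (2018). A random
function has no Lebesgue density, and another route is needed.

The main theorem of Mas (2007), his Theorem 1, solves this problem when the
coordinates of $X$ are independent. Its proof first computes the joint density
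of $\|X-x_0\|$ with one coordinate and with two. It then establishes a Laplace
type estimate for the singular integrals which result, relates the norm to the
norms with one or two coordinates deleted, and expands ratios of these
integrals (Lemmas 1--3 and Propositions 8--9 there). Along the way the
densities of the truncated norms are taken to be $\Gamma$-varying, a property
which the theorem assumes only for the full norm. We are not aware of a
simpler derivation in the literature.

None of these steps is needed here. We integrate by parts, which removes the
coordinates from the expectation at the cost of integrating the kernel. The
device is classical. It is the identity of Stein (1981) in its form for
spherically symmetric laws; see Brandwein and Strawderman (2012) for a survey
and Zuo, Yin and Balakrishnan (2020) for its iteration. The integrated kernel
is the ``shadow'' of the mean shift algorithm, for which we refer to Cheng
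(1995) and, for functional data, to Ciollaro, Genovese, Lei and Wasserman
(2014). Our contribution is the observation that this device reduces the
theorem to a textbook property of de Haan's class $\Gamma$.

\subsection{The Hilbert setting}

Throughout, $X$ is a random element of a real, separable, infinite dimensional
Hilbert space $H$, and $x_0\in H$ is fixed. We write $\|\cdot\|_\infty$ for the
operator norm, $\|\cdot\|_1$ for the trace norm and $y\otimes y$ for the
operator $t\mapsto\langle y,t\rangle y$. The symbol $\sim$ means that a ratio
tends to $1$ as the variable decreases to $0$.

\section{Local covariance operators}

Set $Z=X-x_0$. A kernel is a measurable function $K\geq0$ on $\mathbb{R}^+$
with integral $1$.

\begin{definition}
The local covariance operator of $X$ at $x_0$, with kernel $K$ and bandwidth
$h>0$, is
\[
\Gamma_K=\E\left[K\left(\frac{\|Z\|}{h}\right)Z\otimes Z\right].
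\]
\end{definition}

If $K$ is bounded and supported in $[0,1]$, this operator is positive and
\begin{equation}
\|\Gamma_K\|_1=\E\left[K(\|Z\|/h)\,\|Z\|^2\right]\leq h^2\sup K.
\label{trace}
\end{equation}

\section{Intermezzo on the class $\Gamma$ and small balls}

The small ball probability $F(s)=\mathbb{P}(\|Z\|<s)$ typically vanishes at $0$
faster than any power of $s$. The class introduced by de Haan (1971) is suited
to such functions. See Section 3.10 of Bingham, Goldie and Teugels (1987) for
the theory, and Mas (2012) for the link with small balls.

\begin{definition}
Let $g$ be null on $(-\infty,0]$, and positive and nondecreasing on a right
neighbourhood of $0$. It belongs to the class $\Gamma$, with positive
measurable auxiliary function $\rho$, if
\begin{equation}
\lim_{s\downarrow0}\frac{g(s+x\rho(s))}{g(s)}=e^x
\quad\text{for all }x\in\mathbb{R}. \label{gamma}
\end{equation}
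We then write $g\in\Gamma(\rho)$.
\end{definition}

Two classical properties of a function $g\in\Gamma(\rho)$ will be used.\medskip

\textbf{Fact 1:} $\rho(s)/s\to0$.\smallskip

\textbf{Fact 2:} $\int_0^s g\sim\rho(s)g(s)$, and this primitive belongs to
$\Gamma(\rho)$.\medskip

Their short proof is recalled in Section \ref{prelim}. Monotonicity is part of
de Haan's definition. It is left implicit in Mas (2007) and is written out in
Definition 7 of Berlinet, Elamine and Mas (2011). It enters Theorem \ref{cell}
only through these two Facts, on which Mas (2007) also relies (his Facts 2 and
3).

Suppose that $\|Z\|$ has a density $f\in\Gamma(\rho)$ near $0$. Then
$F\in\Gamma(\rho)$ by Fact 2, and $t\mapsto tF(t)$ is in $\Gamma(\rho)$ too, by
Fact 1. Applying Fact 2 to $f$ and to $tF(t)$ gives
\begin{equation}
F(s)\sim\rho(s)f(s),\qquad\int_0^s tF(t)\,dt\sim s\rho^2(s)f(s).
\label{ball}
\end{equation}

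\section{Main results}

We state the cell-by-cell theorem first, then two by-products of its proof.
The derivations are collected in the last section.

\subsection{Cell-by-cell results}

\textbf{Assumption $\mathbf{A}_1$:} \textit{In some orthonormal basis $(e_i)$
the coordinates $\langle X,e_i\rangle$ are independent, with densities $f_i$.
At $x_i=\langle x_0,e_i\rangle$, $i\geq1$, the numbers $f_i(x_i)$, $f_i'(x_i)$
and $f_i''(x_i)$ exist and are nonzero. Near $0$, the variable $\|Z\|$ has a
density $f\in\Gamma(\rho)$.}\medskip

\noindent\textbf{Assumption $\mathbf{A}_2$:} \textit{The kernel $K$ is bounded
and vanishes outside $[0,1]$.}\medskip

The first assumption is that of Mas (2007). The second is weaker than his,
which also asks that $K(1)>0$ and that $K'$ be bounded. Define
\begin{align*}
v(h)&=\E\left[K(\|Z\|/h)\,\|Z\|\,\rho(\|Z\|)\right],\\
w(h)&=\E\left[K(\|Z\|/h)\,\|Z\|^2\rho^2(\|Z\|)\right],
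\end{align*}
which are positive and finite for small $h$, and
\[
\mathcal{R}_{ii}=\frac{f_i''(x_i)}{f_i(x_i)},\qquad
\mathcal{R}_{ij}=\frac{f_i'(x_i)}{f_i(x_i)}\,\frac{f_j'(x_j)}{f_j(x_j)}
\quad(i\neq j).
\]

\begin{theorem}[Mas, 2007]
\label{cell}Under $\mathbf{A}_1$ and $\mathbf{A}_2$, $\Gamma_K$ tends to zero
with $h$ and, for all fixed $i$ and $j$,
\begin{equation}
\langle\Gamma_Ke_i,e_j\rangle\sim v(h)\delta_{ij}+w(h)\mathcal{R}_{ij}.
\label{main}
\end{equation}
\end{theorem}

Since $w(h)=o(v(h))$, the equivalence (\ref{main}) does not say that
$w(h)\mathcal{R}_{ii}$ is the second term of a diagonal cell. This stronger
statement holds for a particular choice of the auxiliary function. By
monotonicity the convergence in (\ref{gamma}) is locally uniform, so $\rho$ may
be replaced by any equivalent function, and by (\ref{ball}) one such function
is $F/f$.

\begin{proposition}
\label{second}Assume $\mathbf{A}_1$ and $\mathbf{A}_2$, and take $\rho=F/f$.
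For all fixed $i$ and $j$,
\[
\langle\Gamma_Ke_i,e_j\rangle=v(h)\delta_{ij}+w(h)\mathcal{R}_{ij}+o(w(h)).
\]
\end{proposition}

\begin{remark}
This expansion cannot hold for every auxiliary function. Replacing $\rho(s)$
by the equivalent function $\rho(s)(1+s\rho(s))$ adds exactly $w(h)$ to $v(h)$,
whereas $w(h)$ is only multiplied by $1+o(1)$.
\end{remark}

\subsection{Norm results}

Let $g_i(u)=f_i(x_i+u)$ be the density of $Z_i=\langle Z,e_i\rangle$. A bound in
norm calls for some uniformity in $i$.\medskip

\noindent\textbf{Assumption $\mathbf{A}_3$:} \textit{There are $\delta>0$,
$M<\infty$ and $b_i\geq0$ with $\sum b_i^2<\infty$ such that, for all $i$,
$|u|\leq\delta$ and $\theta\in[0,1]$,}
\[
g_i(u)\leq Mg_i(\theta u),\qquad
|g_i(u)-g_i(-u)|\leq b_i\,(g_i(u)+g_i(-u)).
\]

The second inequality is a variant of Assumption $\mathbf{A}_4$ in Berlinet,
Elamine and Mas (2011).

\begin{theorem}
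\label{norm}Under $\mathbf{A}_1$--$\mathbf{A}_3$,
\[
\limsup_{h\to0}\frac{\|\Gamma_K\|_\infty}{v(h)}\leq M\Big(1+\sum_ib_i^2\Big).
\]
In particular $\|\Gamma_K-v(h)I\|_\infty=O(v(h))$.
\end{theorem}

\begin{remark}
Theorem 2 of Mas (2007) states the last bound under the condition
$\sum a_i^2<\infty$, where $a_i$ is the supremum of $|g_i/g_i(0)-1|$ over a
fixed neighbourhood of $0$, say $[-\delta,\delta]$. Formally this implies
$\mathbf{A}_3$ with $M=3$ and $b_i=2a_i$, once $\delta$ is reduced to deal with
the finitely many $i$ such that $a_i>1/2$. Read literally, however, the
condition is never met. Indeed $a_i\leq1/2$ forces
$\mathbb{P}(|Z_i|\leq\delta/2)\leq3\,\mathbb{P}(|Z_i|>\delta/2)$, while
$Z_i\to0$ almost surely. This is why we work with $\mathbf{A}_3$.
\end{remark}

\begin{example}
(Gauss and Laplace) If $g_i$ is unimodal, then
$g_i(\theta u)\geq\min(g_i(0),g_i(u))$, so the first inequality holds as soon
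as $\sup g_i\leq Mg_i(0)$. For centered Gaussian densities $f_i$ with variances
$\lambda_i$, take $M=\sup_i\exp(x_i^2/(2\lambda_i))$ and
$b_i=\delta|x_i|/\lambda_i$. For $f_i(t)=\exp(-|t|/\lambda_i)/(2\lambda_i)$,
take $M=\sup_i\exp(|x_i|/\lambda_i)$ and $b_i=|x_i|/\lambda_i$. In both cases
$\mathbf{A}_3$ holds when $\sum x_i^2/\lambda_i^2<\infty$. We make no claim
under the weaker condition $\sum x_i^4/\lambda_i^2<\infty$ of the Gaussian
example in Mas (2007).
\end{example}

\subsection{Conclusion and perspectives}

The proof separates the two ingredients of (\ref{main}). The matrices $I$ and
$\mathcal{R}$ come from an exact identity which involves no regular variation.
The class $\Gamma$ serves only to identify their scalar coefficients with
$v(h)$ and $w(h)$. We have not considered the empirical operator, nor dependent
coordinates, for which $g_i$ would have to be replaced by a conditional
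density.

\section{Mathematical derivations}

Put $\gamma_{ij}=\langle\Gamma_Ke_i,e_j\rangle$ and $\ell_i=g_i'/g_i$. Since
$g_i''(0)$ exists and $g_i(0)>0$, the density $g_i$ is positive and Lipschitz
near $0$, and $\ell_i$ is continuous at $0$. Define the integrated kernels and
the associated weights by
\[
k_0(r)=K(r/h),\qquad k_{m+1}(r)=\int_r^\infty s\,k_m(s)\,ds,\qquad
W_m=k_m(\|Z\|).
\]
Thus $\gamma_{ij}=\E[W_0Z_iZ_j]$. Each $W_m$ is nonnegative and bounded, and it
vanishes as soon as one coordinate satisfies $|Z_i|>h$. A product containing
$W_m$ is read as $0$ in that case.

\subsection{Preliminary material}\label{prelim}

\begin{lemma}
\label{ibp}Fix $i\neq j$ and $m\geq0$, and let $\varphi$ be measurable and
bounded near $0$. For $h$ small enough,
\begin{align}
\E[W_mZ_i\,\varphi(Z_j)]&=\E[W_{m+1}\,\ell_i(Z_i)\,\varphi(Z_j)],\label{one}\\
\E[W_mZ_i^2]&=\E[W_{m+1}(1+Z_i\ell_i(Z_i))].\label{two}
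\end{align}
\end{lemma}

\begin{proof}
Condition on all the coordinates except $Z_i$, which keeps the density $g_i$ by
independence. Then $W_m=\omega_m(Z_i)$, where $\omega_m(u)=k_m(\sqrt{u^2+c})$
and $c=\sum_{l\neq i}Z_l^2$. The substitution $s=\sqrt{t^2+c}$ gives
$\omega_{m+1}(u)=\int_{|u|}^\infty t\,\omega_m(t)\,dt$. So $\omega_{m+1}$ is
Lipschitz, vanishes at $\pm h$, and has derivative $-u\,\omega_m(u)$ almost
everywhere. For every Lipschitz function $\psi$ on $[-h,h]$ we therefore have
\begin{equation}
\int_{-h}^h u\,\omega_m(u)\,\psi(u)\,du=\int_{-h}^h\omega_{m+1}(u)\,\psi'(u)\,du.
\label{parts}
\end{equation}
Take $\psi(u)=\varphi(Z_j)g_i(u)$ for (\ref{one}) and $\psi(u)=ug_i(u)$ for
(\ref{two}), then average over the other coordinates.
\end{proof}

The next argument is standard. It is included only to make the paper
self-contained.\medskip

\begin{proof}[Proof of Facts 1 and 2]
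For each $x<0$, (\ref{gamma}) forces $s+x\rho(s)>0$ for small $s$. This is
Fact 1. Now fix $x\in\mathbb{R}$ and let $t=s+x\rho(s)$. Using (\ref{gamma})
twice, $g(t+\rho(t))/g(s)\to e^{x+1}$. As $g$ is monotone, for each
$\varepsilon>0$ the point $t+\rho(t)$ eventually lies between the two points
$s+(x+1\pm\varepsilon)\rho(s)$. Hence $\rho(t)\sim\rho(s)$, and $V=\rho g$ also
satisfies (\ref{gamma}). With $s'=s-\rho(s)$, bounded convergence yields
\[
\int_{s'}^sg=V(s)\int_{-1}^0\frac{g(s+x\rho(s))}{g(s)}\,dx
\sim(1-e^{-1})V(s)\sim V(s)-V(s').
\]
Iterate $s\mapsto s'$ from a small $s$. Each step at least halves $g$ and $V$,
so both tend to $0$. So do the iterates, because $g$ is positive and
nondecreasing. Summing the display along the iterates gives
$\int_0^sg\sim V(s)$, and the primitive inherits (\ref{gamma}) from $V$.
\end{proof}

\subsection{Proof of the cell-by-cell results}

\begin{proof}[Proof of Theorem \ref{cell}]
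By (\ref{trace}), $\Gamma_K\to0$. Apply (\ref{two}) once and, for $i\neq j$,
apply (\ref{one}) twice:
\begin{align}
\gamma_{ii}&=\E[W_1(1+Z_i\ell_i(Z_i))]=(1+o(1))\,\E W_1,\label{diag}\\
\gamma_{ij}&=\E[W_1\ell_i(Z_i)Z_j]=\E[W_2\,\ell_i(Z_i)\ell_j(Z_j)]
=(\mathcal{R}_{ij}+o(1))\,\E W_2.\label{off}
\end{align}
The last equality on each line holds because the weights are nonnegative and
vanish unless $|Z_i|,|Z_j|\leq h$, while $\ell_i$ and $\ell_j$ are continuous at
$0$. Next, Fubini's theorem and (\ref{ball}) give
\begin{align}
\E W_1&=\int_0^hs\,k_0(s)F(s)\,ds\sim\int_0^hk_0(s)\,s\rho(s)f(s)\,ds=v(h),
\label{W1}\\
\E W_2&=\int_0^ht\,k_1(t)F(t)\,dt=\int_0^hs\,k_0(s)\int_0^stF(t)\,dt\,ds
\nonumber\\
&\sim\int_0^hk_0(s)\,s^2\rho^2(s)f(s)\,ds=w(h).\label{W2}
\end{align}
The equivalences (\ref{ball}) may be integrated since $k_0\geq0$ and only
$s\leq h$ contributes. Finally $w(h)=o(v(h))$, because $s\rho(s)\to0$. So
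(\ref{diag}) and (\ref{W1}) prove (\ref{main}) for $i=j$. Since
$\mathcal{R}_{ij}\neq0$, (\ref{off}) and (\ref{W2}) prove it for $i\neq j$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{second}]
Only the case $i=j$ is left. With $\rho=F/f$, (\ref{W1}) is an equality, so
that $\gamma_{ii}-v(h)=\E[W_1Z_i\ell_i(Z_i)]$ by (\ref{diag}). Write
\[
u\,\ell_i(u)=\frac{g_i'(0)\,u}{g_i(u)}+u^2q(u),\qquad
q(u)=\frac{g_i'(u)-g_i'(0)}{u\,g_i(u)}\underset{u\to0}{\longrightarrow}
\mathcal{R}_{ii}.
\]
Given the other coordinates, the first term contributes
$g_i'(0)\int_{-h}^hu\,\omega_1(u)\,du$, which is $0$ since $\omega_1$ is even.
The second contributes $(\mathcal{R}_{ii}+o(1))\,\E[W_1Z_i^2]$. By (\ref{two})
with $m=1$ and (\ref{W2}), $\E[W_1Z_i^2]\sim\E W_2\sim w(h)$.
\end{proof}

\subsection{Proof of the norm results}

\begin{proof}[Proof of Theorem \ref{norm}]
Let $h\leq\delta$. By the first inequality of $\mathbf{A}_3$, the function
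$\psi(u)=\int_0^ug_i$ is Lipschitz on $[-h,h]$ and satisfies
$u^2g_i(u)\leq Mu\psi(u)$ there. Identity (\ref{parts}), which is valid for
every $h$, then gives $\gamma_{ii}\leq M\,\E W_1$ for all $i$.

Let $i\neq j$. The weight $W_0$ is even in each coordinate. Hence
$\E[W_0Z_iZ_j]$ is unchanged when $g_i$ and $g_j$ are replaced by their odd
parts, and $\E[W_0|Z_iZ_j|]$ is unchanged when they are replaced by their even
parts. The second inequality of $\mathbf{A}_3$ and the Cauchy--Schwarz
inequality yield
\[
|\gamma_{ij}|\leq b_ib_j\,\E[W_0|Z_iZ_j|]
\leq b_ib_j\sqrt{\gamma_{ii}\gamma_{jj}}\leq Mb_ib_j\,\E W_1.
\]
For a unit vector $y=\sum y_ie_i$ we obtain
\[
\langle\Gamma_Ky,y\rangle\leq M\Big(1+\big(\sum_ib_i|y_i|\big)^2\Big)\E W_1
\leq M\Big(1+\sum_ib_i^2\Big)\E W_1.
\]
Since $\Gamma_K$ is positive and $\E W_1\sim v(h)$, the theorem follows.
\end{proof}

\end{document}
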